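# The Memory–Query Tradeoff for Generating Ground States Across a Potential Energy Surface

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models for quantum chemistry are trained once so that ground states at new geometries become cheaper to prepare. We determine the worst-case saving in a black-box model. Consider $n$-qubit Hamiltonians that depend affinely on $R\in[-1,1]^d$ and have norm at most one and spectral gap at least $g$. A model is trained with unlimited resources, keeps $Nn$ qubits, and may query the time evolution after receiving a uniformly random geometry. For fixed $d$, $2\le N\le c_dg^{-d/2}$ and $n\ge 8d\log_2(1/g)$, we prove that $\Theta(g^{-3/2}N^{-1/d})$ queries are necessary and sufficient to generate one ground state with average fidelity $2/3$. Storing ground states on a regular grid attains this bound. No other use of the memory gains more than a constant factor, even with $2^{n/2}$ additional bits of classical weights. We also treat sparse Hamiltonians whose ground states are dominated by a constant number of basis states. For these, a model with total memory $S\le c_dg^{-d/2}$ needs $\Omega(g^{-3/2}S^{-1/d})$ queries just to estimate the energy to within $g/5$.

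## I. Introduction

Describing a chemical reaction requires the ground states of a Hamiltonian $H(R)$ at many geometries $R$, and each state is expensive to prepare. Ceroni et al. [1] proposed moving this expense into a training stage. In their scheme a neural network learns, from ground states at a few geometries, to set the angles of a circuit at any other geometry. They also argued, by reduction from Grover search, that $\tilde\Omega(g^{-1/2})$ training states are needed to predict across an avoided crossing with gap $g$.

That argument leaves open how much a better scheme could achieve. It confines the data to one side of the crossing, and it denies the model access to the Hamiltonian. In practice one could choose the data freely, compress it into classical weights or an entangled memory, and refine the prediction by phase estimation or adiabatic evolution. We ask how much of the cost of a new ground state can be removed by all these means together.

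We answer this question for affine, gapped families accessed through their time evolution. Suppose the quantum memory is large enough to hold $N$ ground states. For a fixed number $d$ of coordinates, the optimal number of queries for average fidelity $2/3$ is

$$
T=\Theta\!\left(g^{-3/2}\,N^{-1/d}\right),\qquad 2\le N\le c_d\,g^{-d/2},\tag{1}
$$

provided the system has $n\ge8d\log_2(1/g)$ qubits. Once $N$ exceeds a larger constant multiple of $g^{-d/2}$, no queries are needed. The upper bound uses unprocessed ground states on a grid. The lower bound allows arbitrary training and $2^{n/2}$ further classical bits. At $d=1$ and $T=0$ it has the same exponent as the bound of Ref. [1], now with unrestricted training geometries.

The closest work on the upper bound concerns eigenpath traversal. Chiang, Xu and Somma [2] showed that the ground states of a linear interpolation trace a path of length $L=O(g^{-1/2})$. With the method of Ref. [3], this gives cost $\tilde O(g^{-3/2})$. Han and Choi [4] recently refined the length bound using the gap profile. Boixo and Somma [5] proved an $\Omega(L/g)$ lower bound for general Hamiltonian paths, without preprocessing. The case $d=1$, $N=2$ of Eq. (1) shows that the exponent of Ref. [2] is optimal even for linear interpolations.

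Other optimal bounds concern a single Hamiltonian. They cover preparation and energy estimation from a guiding state [6, 7], and the tradeoff between copies and evolution time when measuring a given ground state [8]. Learning bounds for gapped families [9] count the samples needed to predict observables. We know of no earlier tight tradeoff between queries and an arbitrary trained memory for a family of ground states.

Our lower bounds use ideas from the study of quantum advice. The problem reduces to bounding the norm of a random success operator, a viewpoint developed for cryptographic games in Refs. [10–12]. We analyze this operator with a recording argument in the style of Zhandry [13] and exponential weights in the style of Combes and Thomas [14]. The generic reduction treats $S$ qubits of advice as $ST$ queries made in advance [11]. We avoid that loss by tracking which part of coordinate space the algorithm can reach.

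Sec. II defines the model and Sec. III proves the upper bound. Sec. IV proves the matching lower bound, draws a consequence for large $d$, and treats energy estimation for sparse Hamiltonians. Sec. V lists what remains open.

## II. A General Model of Trained Ground-State Generation

For $0<g\le1$, an *$(n,d,g)$-family* is a set of $n$-qubit Hamiltonians

$$
H(R)=H_0+\sum_{i=1}^dR_iH_i,\qquad R\in[-1,1]^d,
$$

such that each $H(R)$ has norm at most one and a unique ground state $\psi(R)$, whose energy $E(R)$ lies at least $g$ below the rest of the spectrum. Since $\sum_iR_iH_i=(H(R)-H(-R))/2$, this sum also has norm at most one.

A *query* applies $e^{-itH(R')}$ to an $n$-qubit register. The time $t\in[-1,1]$ and the geometry $R'$ are read from a control register, which may be in superposition. Operations independent of $H$ are free.

**Definition 1 (Generative Model).** A model with $S$ qubits, $B$ bits and $T$ queries has two parts:

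1. An arbitrary *training map* assigns to each family a string $\gamma\in\{0,1\}^B$ and an $S$-qubit state $\rho$.
2. For each $\gamma$ and $R$, an algorithm $A_R^\gamma$, depending measurably on $R$, acts on $\rho$, makes at most $T$ queries, and outputs a state $\rho_R$.

The model has *fidelity* at least $\mathcal F$ if $\mathbb E_R\langle\psi(R)|\rho_R|\psi(R)\rangle\ge\mathcal F$ for every family, where $R$ is uniform in the cube.

This is the loss of Ref. [1], averaged over all geometries. The network weights and the description of an adaptively chosen ansatz form $\gamma$. Any training states that are kept form $\rho$. The training map knows the family exactly, so our lower bounds hold regardless of the amount of data or the success of the optimizer.

## III. Query Complexity of Generation from Stored States

The algorithm carries the nearest stored state to the requested geometry. It knows neither the energy nor the places where the state changes quickly. We use a second copy as an energy reference, and then apply the catalyst construction of Belovs and Yolcu [15], which needs no schedule.

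**Lemma 1 (Transport).** *Fix geometries $R_0,R$, a number $\lambda>0$ and an integer $q\ge1$. There is a $2q$-query algorithm that, for every $(n,d,g)$-family, converts $\psi(R_0)^{\otimes2}$ into $\psi(R)$ with infidelity at most*

$$
\frac4q\left(\lambda^2+\frac{3\kappa}{\lambda^2g^3}\right),\qquad \kappa=(R-R_0)\cdot\big(\nabla E(R_0)-\nabla E(R)\big).
$$

*The state $\psi(R_0)$ itself has infidelity at most $\kappa/(2g)$ with $\psi(R)$.*

*Proof.* Parameterize the segment by $s\in[0,1]$ and choose phases so that $\dot\psi\perp\psi$. As in Ref. [2], perturbation theory gives $-\ddot E=2\langle\dot\psi|H-E|\dot\psi\rangle\ge2g\|\dot\psi\|^2$. Hence

$$
\int_0^1\|\dot\psi\|^2\,ds\le\frac{\kappa}{2g}.\tag{2}
$$

The last claim follows by Cauchy–Schwarz.

Put $\Psi=\psi\otimes\psi$ and $U=e^{-iH}\otimes e^{iH}$, so that $U\Psi=\Psi$. The vector $\dot\Psi=\dot\psi\otimes\psi+\psi\otimes\dot\psi$ is supported on eigenphases of $U$ with absolute value in $[g,2]$. Therefore $\dot\Psi=(I-U)\zeta$ for a vector $\zeta\perp\Psi$ with

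$$
\|\zeta\|^2\le\frac{2\|\dot\psi\|^2}{4\sin^2(g/2)}\le\frac{3\|\dot\psi\|^2}{g^2}.
$$

Let $\mathcal K$ be the space of square-integrable functions of $s$ with values in a direct sum of two copies of the $2n$-qubit space. Define a vector and a unitary on $\mathcal K$ by

$$
v(s)=(\lambda\Psi+\lambda^{-1}\zeta)\oplus\lambda^{-1}U\zeta,\qquad O(s)=U\oplus U^\dagger.
$$

By Eq. (2), $\|v\|^2\le\lambda^2+3\kappa/(\lambda^2g^3)$.

Let primes denote any other admissible path, with any initial phase. In $\langle v,v'\rangle-\langle Ov,O'v'\rangle$ the terms of order $\lambda^2$ cancel, and the terms of order $\lambda^{-2}$ cancel between the two summands. What remains is

$$
\int_0^1\big(\langle\Psi,\dot\Psi'\rangle+\langle\dot\Psi,\Psi'\rangle\big)ds=\langle\Psi(1),\Psi'(1)\rangle-\langle\Psi(0),\Psi'(0)\rangle.
$$

Thus the vectors $\Psi(0)\oplus v$, indexed by paths, have the same inner products as the vectors $\Psi(1)\oplus Ov$. After adding unused dimensions to $\mathcal K$, a single unitary $\Gamma$ maps the first collection to the second. Applying $\Gamma$ and then $I\oplus O^\dagger$ costs two queries and sends $\Psi(0)\oplus v$ to $\Psi(1)\oplus v$.

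The algorithm attaches a uniform $q$-valued counter to its input, obtaining $q^{-1/2}\Psi(0)^{\oplus q}$. It applies the operation above to each summand in turn, always with the same space $\mathcal K$. If $\mathcal K$ initially held $q^{-1/2}v$, the result would be exactly $q^{-1/2}(\Psi(1)^{\oplus q}\oplus v)$. By unitarity, the actual result is within $2\|v\|/\sqrt q$ of $q^{-1/2}\Psi(1)^{\oplus q}$. The infidelity is at most the square of this distance. ∎

The continuous register is only a convenience. Rounding $s$ in each query to a fine enough grid causes an arbitrarily small error. After rounding, every intermediate state is a polynomial of bounded degree in finitely many matrix entries, so a finite-dimensional workspace suffices.

**Theorem 1 (Generation from a Grid).** *For $N\ge2$ and $0<\epsilon<1$, there is a model with fidelity at least $1-\epsilon$ that stores at most $N$ ground states and no classical bits, and makes*

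$$
T\in O\!\left(\epsilon^{-1}g^{-3/2}\min\{1,\sqrt d\,N^{-1/d}\}\right)
$$

*queries. The implied constant is absolute. If $N\ge(4d/(\epsilon g))^{d/2}$, then $T=0$ suffices.*

*Proof.* Let $k=\lfloor(N/2)^{1/d}\rfloor\ge N^{1/d}/4$. Divide the cube into $k^d$ equal cubic cells and store two copies of the ground state at each center. Let $R_0$ be the center of the cell containing $R$.

The function $\mu_i=\frac12(k^{-2}-(R-R_0)_i^2)$ vanishes on the cell faces normal to direction $i$. Since $R-R_0$ has mean zero in each cell, integration by parts gives

$$
\mathbb E_R\,\kappa=-\mathbb E_R\big[(R-R_0)\cdot\nabla E(R)\big]=\sum_i\mathbb E_R\big[\mu_i\,(-\partial_i^2E)\big].
$$

The energy is concave and $|\partial_iE|\le\|H_i\|\le1$. So $-\partial_i^2E$ is nonnegative and has mean at most one. It follows that $\mathbb E_R\,\kappa\le d/(2k^2)\le8dN^{-2/d}$. Alternatively, using the single center $R_0=0$ gives $\kappa\le2$.

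Use the better option and put $\bar\kappa=\min\{2,8dN^{-2/d}\}$. If $\bar\kappa\le2\epsilon g$, output the stored state. Otherwise apply Lemma 1 with $\lambda^2=\sqrt{3\bar\kappa/g^3}$. The average infidelity is at most $8\sqrt{3\bar\kappa}\,g^{-3/2}/q$, which is below $\epsilon$ for $q=\lceil14\sqrt{\bar\kappa}\,g^{-3/2}/\epsilon\rceil$. ∎

## IV. Limitations of Arbitrary Training

In the hard instances, $R$ moves a harmonic trap across a lattice. Each site carries a secret internal state, its *label*. An algorithm holding one label can turn it into a neighboring label, but at a rate of only $O(g)$ per query. The main task is to show that an arbitrary memory gives access to few starting sites.

### A. The Hard Families

Fix an integer $K\ge1$ and a number $b\ge300$, and assume

$$
K^{1/d}\le2^{-26}(bdg)^{-1/2},\qquad n\ge8d\log_2(1/g).\tag{3}
$$

Let $m$ be the largest power of two with $2bdgm^2\le1$. Let

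$$
V=\{-\tfrac{m-1}2,-\tfrac{m-3}2,\dots,\tfrac{m-1}2\}^d,
$$

and let $\Lambda$ be its nearest-neighbor adjacency matrix. Distances on $V$ are $\ell_1$ distances. Write the $n$-qubit space as $\mathbb C^V\otimes\mathbb C^D$, where $D=2^n/|V|$.

Each site $x$ independently receives a unit vector $\phi_x\in\mathbb C^D$ and a number $\sigma_x$. We use two ensembles.

- **Phase ensemble.** The entries of $\phi_x$ are independent uniform signs times $D^{-1/2}$. We set $\sigma_x=0$ and $b=300$.
- **Basis ensemble.** The label $\phi_x$ is a uniform basis vector and $\sigma_x$ is an independent uniform sign. We set $b=1200d^2$.

In both, $\mathbb E|\phi_x\rangle\langle\phi_x|=I/D$. Write $\omega$ for all the random data. Define the isometry $J|x\rangle=|x\rangle|\phi_x\rangle$ and the matrix $\Sigma=\mathrm{diag}(\sigma_x)$. With $z=mR/2$ and the diagonal potential $u_z(y)=\|y\|_2^2-2z\cdot y$, set

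$$
H_\omega(R)=2g\left[\,b\,u_z\otimes I-J\big(\Lambda+I+\tfrac14\Sigma\big)J^\dagger\right].\tag{4}
$$

Let $x(R)$ be a site nearest to $z$. It is uniform on $V$ when $R$ is uniform. Let $\bar E(R)$ be the ground energy with $\Sigma$ replaced by zero, which does not depend on $\omega$.

**Lemma 2.** *For every $\omega$ the following hold.*

*(a) Eq. (4) defines an $(n,d,g)$-family.*

*(b) The state $\psi(R)$ has weight at least $0.99$ on the span of the vectors $|y\rangle|\phi_y\rangle$ with $\|y-x(R)\|_1\le2d$.*

*(c) In the basis ensemble, $\sigma_{x(R)}\,(\bar E(R)-E(R))\ge g/4$ for at least a $0.99$ fraction of geometries.*

*Proof.* (a) The family is affine, and $|u_z|\le3dm^2/4$ gives $\|H_\omega(R)\|\le2gbdm^2\le1$.

Up to a constant, $bu_z-\Lambda$ is a sum of $d$ independent chains with potentials $b(y_i-z_i)^2$. Consider one chain, and shift its potential to have minimum zero. The two sites nearest to $z_i$ are adjacent, and every other site has potential at least $b$. Delete the at most two edges leaving this pair, which is a perturbation of norm at most one. The pair then has eigenvalues $\nu_0\le0$ and $\nu_1\ge\nu_0+2$, and the rest of the chain has spectrum at least $b-2$. By Weyl's inequality, the second eigenvalue of the original chain is at least $\nu_0+1$. By the variational principle, its first is at most $\nu_0$.

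So $bu_z-\Lambda$ has gap at least one. On the range of $J$, the bracket in Eq. (4) therefore has gap at least $1/2$. With $x=x(R)$, its lowest eigenvalue there is at most $bu_z(x)-3/4$. The orthogonal complement is invariant and has spectrum at least $bu_z(x)$. Multiplying by $2g$ proves (a).

(b) Let $y$ be the site obtained by measuring $\psi(R)$, and put $\delta=y-x$. Comparison with the trial state $|x\rangle|\phi_x\rangle$ gives

$$
b\,\mathbb E[u_z(y)-u_z(x)]\le2d+\tfrac12\le3d.\tag{5}
$$

Moreover,

$$
u_z(y)-u_z(x)=\sum_i\big(\delta_i^2-2\delta_i(z_i-x_i)\big)\ge\max\{0,\|\delta\|_1-d\}.
$$

Markov's inequality proves (b).

(c) At least a $0.99$ fraction of geometries satisfy $\|z-x\|_\infty\le\frac12-\frac1{200d}$. For these, $u_z(y)-u_z(x)\ge1/(100d)$ whenever $y\ne x$. By Eq. (5), site $x$ has weight at least $3/4$, so $\sigma_x\langle\Sigma\rangle\ge1/2$. The same holds in the ground state obtained by replacing $\Sigma$ with $t\Sigma$, for $0\le t\le1$. Integrating $dE/dt=-(g/2)\langle\Sigma\rangle$ proves (c). ∎

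We now fix a length scale $r$ and a query budget $T_0$:

$$
p=\frac{2^{-18}}K,\qquad r=\frac{dm\,p^{1/d}}{17},\qquad T_0=\frac{r}{2^{13}dg}.
$$

Since $m\ge\frac14(bdg)^{-1/2}$, Eq. (3) gives $r\ge2d$ and

$$
T_0\ge2^{-38}(bd)^{-1/2}g^{-3/2}K^{-1/d}.\tag{6}
$$

Unit cubes around the sites of a ball of radius $2r$ fit inside a continuous $\ell_1$ ball of radius $3r$. The smaller ball therefore contains at most $(6r)^d/d!\le(17r/d)^d=p|V|$ sites. In particular $p|V|\ge1$. Together with Eq. (3), this gives

$$
2^{18}K\le|V|\le2^{n/16},\qquad r\le|V|,\qquad D\ge|V|^{15}.\tag{7}
$$

### B. Recording the Known Labels

Let $\mathcal L$ be the space of functions of $\omega$, with inner product given by expectation. Let $\mathbf 1$ be the constant function. We regard an operator depending on $\omega$ as a multiplication operator on $\mathcal L$ tensored with the workspace.

Let $e_x$ be the projector on $\mathcal L$ that averages over the data at site $x$. These projectors commute, so $\mathcal L=\bigoplus_{W\subseteq V}\mathcal L_W$, where $e_x$ vanishes on $\mathcal L_W$ exactly when $x\in W$. One may think of $W$ as the set of sites about which something is known. The function $\mathbf 1$ spans $\mathcal L_\emptyset$. A real function $a(W)$ defines an operator that multiplies $\mathcal L_W$ by $a(W)$.

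A *hop* is an operator $G=|\phi_y\rangle\langle\phi_x|$ with $x,y$ equal or adjacent, or an operator $G=\frac14\sigma_x|\phi_x\rangle\langle\phi_x|$. A positive definite operator $w$ on $\mathcal L$ has *drift at most $\eta$* if $\|wGw^{-1}-G\|\le\eta$ for every hop.

The $\omega$-dependent part of the bracket in Eq. (4) consists of $2d+2\le4d$ terms of the form $\sum_x|x+\delta\rangle\langle x|\otimes G_x$, with each $G_x$ a hop. The norm of an operator of this shape is its largest block norm. Hence

$$
\|wH(R)w^{-1}-H(R)\|\le8dg\eta.
$$

For Hermitian $H$ and $|t|\le1$, the Dyson series gives $\|e^{-it(H+\Delta)}-e^{-itH}\|\le e^{\|\Delta\|}-1$. Write a $T$-query algorithm as an isometry $A$ by deferring measurements. Its non-query operations commute with $w$, so

$$
\|wAw^{-1}-A\|\le e^{8dgT\eta}-1.\tag{8}
$$

The same bound holds for $A^\dagger$.

Call $a$ *slow* if $|a(W\cup\{y\})-a(W)|$ is always at most $1$, and is at most $1/r$ whenever $W$ contains a neighbor of $y$.

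**Lemma 3.** *If $a$ is slow and $0\le\theta\le1$, then $e^{\theta a}$ has drift at most $5\theta/r$.*

*Proof.* A hop $G$ from $x$ to $y$ commutes with the projectors of all other sites. We may therefore fix $W_0=W\setminus\{x,y\}$ and subtract the constant $a(W_0\cup\{x,y\})$ from $a$. Then $|a|\le2$, and $|a|\le1/r$ on the ranges of $I-e_x$ and $I-e_y$.

Conjugation by $e^{\theta a}$ changes $G^\circ=(I-e_y)G(I-e_x)$ by at most $e^{2\theta/r}-1\le4\theta/r$.

Since $e_x|\phi_x\rangle\langle\phi_x|e_x=e_x/D$, both $\|Ge_x\|$ and $\|e_yG\|$ are at most $D^{-1/2}$. So $\|G-G^\circ\|\le2D^{-1/2}$. Conjugation changes this remainder by at most $2D^{-1/2}(e^{4\theta}-1)\le108\,\theta D^{-1/2}$, which is at most $\theta/r$ by Eq. (7). ∎

We measure how close $W$ is to a site $x$, and how much of the lattice it covers, by

$$
f_x(W)=\min\Big\{1,\max\Big\{0,\,2-\frac{\mathrm{dist}(x,W)}r\Big\}\Big\},\qquad F=\frac1{|V|}\sum_xf_x,
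$$

with $f_x(\emptyset)=0$. Each $f_x$ is slow. Adding $y$ to $W$ affects $f_x$ only for the at most $p|V|$ sites $x$ within distance $2r$ of $y$. Hence $F/p$ is slow as well, and $F(W)\le p|W|$.

### C. Bounding an Arbitrary Quantum Memory

Fix algorithms $A_R$ that act on an $S$-qubit memory, with $S\ge1$, and make $T\le T_0$ queries. We score their output with one of two observables:

$$
P_R=\sum_{\|y-x(R)\|_1\le2d}|y\rangle\langle y|\otimes|\phi_y\rangle\langle\phi_y|\qquad\text{or}\qquad P_R=\sigma_{x(R)}Z.
$$

The first is the *state test*. The second is the *sign test*, in which the Pauli operator $Z$ reads a guess for $\sigma_{x(R)}$. The average score of a memory $\rho$ is $\mathrm{Tr}(\rho M_\omega)$, where

$$
M_\omega=\mathbb E_R\,A_R^\dagger P_RA_R.
$$

Thus $\|M_\omega\|$ bounds the score of every training map. Write $M$ for the corresponding operator on $\mathcal L\otimes\mathbb C^{2^S}$. Let $Q$ project onto the spaces $\mathcal L_W$ with $F(W)>2^{-12}$, and note that $2^{-12}=64Kp$.

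**Lemma 4.** *Suppose $w$ has drift at most $5/r$ and satisfies*

$$
w\mathbf 1=\mathbf 1,\qquad \|Qw^{-1}\|\le2^{-7S},\qquad \|wP_Rw^{-1}\|\le\tfrac72\ \text{ for all }R.
$$

*Then $\|M_\omega\|<1/4$ with probability at least $1/2$ over $\omega$.*

For the state test the last hypothesis is automatic, because its blocks are hops and $1+5/r\le7/2$.

*Proof.* Put $\beta=40dgT/r\le1/128$ and $x=x(R)$. Apply Eq. (8) to $e^{\theta f_x}$ and let $\theta\to0$. This gives $\|[f_x,A_R]\|\le\beta$.

For every $y$ within distance $2d\le r$ of $x$ we have $I-f_x=e_y(I-f_x)$. Also $e_x\sigma_xe_x=0$. So for either test, $\|(I-f_x)P_R(I-f_x)\|\le1/D$. Moving $I-f_x$ through the algorithm yields

$$
\|(I-f_x)A_R^\dagger P_RA_R(I-f_x)\|\le2\beta+1/D.
$$

For a unit vector $v$ it follows that

$$
|\langle v,A_R^\dagger P_RA_Rv\rangle|\le2\beta+1/D+2\|f_xv\|.
$$

Average over $R$, using $\mathbb E_x\|f_xv\|\le\langle v,Fv\rangle^{1/2}$. With $\bar Q=I-Q$ we obtain

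$$
\|\bar QM\bar Q\|\le\tfrac1{64}+\tfrac1{64}+\tfrac1{32}=\tfrac1{16}.\tag{9}
$$

Next, Eq. (8) gives $\|wMw^{-1}\|\le\frac72e^{2\beta}\le4$. For a memory basis state $|i\rangle$, put $v_t=M^t(\mathbf 1\otimes|i\rangle)$. Then

$$
\|Qv_t\|\le\|Qw^{-1}\|\,\|wv_t\|\le4^t\,2^{-7S}.
$$

By Eq. (9) and $\|M\|\le1$,

$$
\|\bar Qv_{t+1}\|\le\tfrac1{16}\|\bar Qv_t\|+\|Qv_t\|.
$$

Summing these estimates gives $\|v_S\|\le16^{-S}+\frac43\,4^S2^{-7S}\le2\cdot16^{-S}$. Therefore

$$
\mathbb E_\omega\|M_\omega\|^{2S}\le\mathbb E_\omega\mathrm{Tr}\,M_\omega^{2S}=\sum_i\|M^S(\mathbf 1\otimes|i\rangle)\|^2\le2^{2-7S}.
$$

By Markov's inequality, $\Pr[\|M_\omega\|\ge1/4]\le2^{2-3S}\le1/2$. ∎

A successful model has a much larger score. Let $\xi_R$ be its purified output, and let $\Pi_R$ project the output register onto $\psi(R)$. For the state test, Lemma 2(b) gives $\|\Pi_R\xi_R\|\le\|P_R\xi_R\|+0.1$. Taking root mean squares over $R$, fidelity $2/3$ on $H_\omega$ implies

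$$
\|M_\omega\|\ge\big(\sqrt{2/3}-0.1\big)^2>\tfrac12.\tag{10}
$$

### D. The Matching Lower Bound

To match Theorem 1, we must show that each starting site costs order $n$ qubits and that classical bits cannot replace them. The first fact holds because phase labels can be moved but are hard to copy. The second follows from concentration of measure, in the spirit of Aaronson and Kuperberg [16].

**Theorem 2 (Memory–Query Lower Bound).** *There is an absolute constant $c>0$ with the following property. Let $n\ge8d\log_2(1/g)$, and let $N$ be an integer with $1\le N\le(c/(dg))^{d/2}$. Every model with $Nn$ qubits, at most $2^{n/2}$ bits and fidelity at least $2/3$ makes*

$$
T\ge\frac c{\sqrt d}\,g^{-3/2}N^{-1/d}
$$

*queries. This holds even on a set of real families that all have the same spectrum at each geometry.*

*Proof.* Use the phase ensemble with $K=N$, $S=Nn$ and the state test. Its Hamiltonians are real, and their spectra do not depend on $\omega$. For small $c$, Eq. (3) holds. By Eq. (6), it suffices to rule out $T\le T_0$.

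*Quantum memory.* Here $\omega$ is a string of signs indexed by $V\times[D]$. The characters $\chi_Y=\prod_{(x,\ell)\in Y}\omega_{x,\ell}$ form an orthonormal basis of $\mathcal L$. The character $\chi_Y$ lies in $\mathcal L_W$, where $W$ is the set of sites occurring in $Y$. Put $j=64N$ and define

$$
w\chi_Y=D^{\min\{|Y|,j\}/8}\chi_Y.
$$

Then $w\mathbf 1=\mathbf 1$. On the range of $Q$ we have $|Y|\ge|W|\ge F(W)/p>j$. Since $D\ge2^{15n/16}$, it follows that $\|Qw^{-1}\|\le D^{-8N}\le2^{-7S}$.

To bound the drift, write a nonzero hop as $G=\Phi_y\Phi_x^\dagger$, where

$$
\Phi_x\chi_Y=D^{-1/2}\sum_\ell|\ell\rangle\otimes\chi_{Y\triangle\{(x,\ell)\}}.
$$

Split $\Phi_x=\Phi_x^++\Phi_x^-$ according to whether the degree $|Y|$ rises or falls. Each part sends distinct characters to orthogonal vectors, so each has norm at most one. At most $|Y|$ terms lower the degree. Hence $\Phi_x^-$ has norm at most $\sqrt{j/D}$ on inputs of degree at most $j$.

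The degree-preserving parts of $G$ commute with $w$. The remaining parts are

$$
G_+=\Phi_y^+(\Phi_x^-)^\dagger,\qquad G_-=\Phi_y^-(\Phi_x^+)^\dagger,
$$

which raise and lower the degree by two. Conjugation by $w$ affects $G_+$ only on inputs of degree below $j$, and there it multiplies by factors in $[1,D^{1/4}]$. It affects $G_-$ only on outputs of degree below $j$, and there it multiplies by factors in $(0,1]$. Both restricted operators have norm at most $\sqrt{j/D}$. By Eq. (7),

$$
\|wGw^{-1}-G\|\le D^{1/4}\sqrt{j/D}\le1/r.
$$

Lemma 4 now applies to each fixed classical string $\gamma$. Writing $M^\gamma_\omega$ for the corresponding operator, the set

$$
\Omega'_\gamma=\{\omega:\|M_\omega^\gamma\|<1/4\}
$$

has measure at least $1/2$.

*Classical memory.* Some string $\gamma$ is chosen by the training map on a set $\Omega$ of measure at least $2^{-B}$. By Eq. (10), $\|M_\omega^\gamma\|>1/2$ throughout $\Omega$.

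We use McDiarmid's inequality [17]. If a function of $L$ independent signs changes by at most one when a sign is flipped, then each one-sided deviation of at least $t$ from its mean has probability at most $e^{-2t^2/L}$. Apply both tails to the Hamming distance from $\Omega$, with $L=2^n$. This gives $\omega\in\Omega$ and $\omega'\in\Omega'_\gamma$ at Hamming distance

$$
h\le\sqrt{LB\ln2/2}+\sqrt{L\ln2/2}\le2\cdot2^{3n/4}.
$$

At every site their labels differ in norm by at most $\tau=2\sqrt{h/D}\le3|V|^{-3/2}$. Their Hamiltonians thus differ by at most $16dg\tau$, and their tests by at most $2\tau$. Consequently,

$$
\|M_\omega^\gamma-M_{\omega'}^\gamma\|\le32dgT\tau+2\tau\le2r\tau\le6|V|^{-1/2}<\tfrac14.
$$

This contradicts $\|M_\omega^\gamma\|>1/2$ and $\|M_{\omega'}^\gamma\|<1/4$. ∎

Theorems 1 and 2 prove Eq. (1). Their constants are absolute, so they also apply when the number of coordinates grows.

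**Corollary 1.** *Let $2\le N\le2^d$ and $d'=\lceil\log_2N\rceil$. Suppose $g\le c/(4d')$ and $n\ge8d'\log_2(1/g)$. A model with $Nn$ qubits, at most $2^{n/2}$ bits and fidelity at least $2/3$ makes $\Omega(g^{-3/2}/\sqrt{\log N})$ queries.*

*Proof.* Use families that depend on only $d'$ of the coordinates. The proof of Theorem 2 applies unchanged, because $x(R)$ is still uniform. Finally, $N^{1/d'}\le2$. ∎

Two stored states already give $O(g^{-3/2})$ queries. Under the hypotheses of the corollary, all further training therefore saves at most a factor $O(\sqrt{\log N})$ in the worst case.

### E. Sparse Hamiltonians and Energy Estimation

The phase ensemble has complicated ground states, whereas Ref. [1] has in mind states with short circuits. We next show that the obstruction persists when every ground state is close to a short superposition of basis states, and when only the energy is requested.

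**Theorem 3 (Lower Bound for Simple Ground States).** *For each $d$ there is $c_d>0$ with the following property. Let $n\ge8d\log_2(1/g)$, and let $S$ be an integer with $1\le S\le c_dg^{-d/2}$. There is a set of $(n,d,g)$-families in which:*

1. *every Hamiltonian is real, has nonpositive off-diagonal entries, and has at most $2d+1$ nonzero entries per row;*
2. *every ground state has weight at least $0.99$ on at most $(4d+1)^d$ basis states.*

*Consider a model with $S$ qubits and bits in total. Suppose that it has fidelity at least $2/3$ on every family in this set, or that on every such family it outputs $E(R)$ to within $g/5$ with probability at least $2/3$ for uniform $R$. Then*

$$
T\ge c_d\,g^{-3/2}S^{-1/d}.
$$

*Proof.* Use the basis ensemble with $K=S$. For small $c_d$, Eq. (3) holds. Property 1 follows from Eq. (4), and property 2 from Lemma 2(b). Store the classical bits in qubits, and suppose that $T\le T_0$.

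Take $w=e^{F/p}$. It fixes $\mathbf 1$, has drift at most $5/r$ by Lemma 3, and satisfies $\|Qw^{-1}\|\le e^{-64S}$. Multiplication by $\sigma_x$ preserves $W\setminus\{x\}$. Once this set is fixed, $F/p$ varies by at most one, so $\|w\sigma_xw^{-1}\|\le e<7/2$. Lemma 4 therefore applies to both tests. For each of them, some $\omega$ has $\|M_\omega\|<1/4$.

For state generation this contradicts Eq. (10).

For energy estimation, let the algorithm guess that $\sigma_{x(R)}$ is the sign of $\bar E(R)$ minus its estimate. By Lemma 2(c), the guess is correct with probability at least $2/3-0.01$. Its score in the sign test is then at least $2(2/3-0.01)-1>1/4$ for every $\omega$, again a contradiction.

Thus $T>T_0$, and Eq. (6) completes the proof. ∎

For $S\ge2n$ in this range, Theorem 1 followed by $O(1/g)$ queries of phase estimation solves both tasks with $O_d(g^{-3/2}(S/n)^{-1/d})$ queries. Theorem 3 is therefore tight up to a factor $O_d(n^{1/d})$. At the smallest allowed $n$, this factor is $O_d(\log^{1/d}(1/g))$.

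## V. Conclusion

We have determined, for a fixed number of coordinates and under the conditions of Eq. (1), how many queries a trained model needs to generate a ground state of an affine gapped family. In the worst case, unprocessed ground states on a regular grid are an optimal use of quantum memory up to constants. Adaptive training geometries, better optimization and classical networks of up to $2^{n/2}$ bits do not change the scaling.

These are black-box results, and the hard instances are not Coulomb Hamiltonians. They do not conflict with the favorable numerics of Ref. [1]. They show that any general guarantee beyond Eq. (1) must use more than the gap and affine dependence on the geometry, such as the explicit few-body form of the Hamiltonian.

Several questions remain. Lemma 1 bounds queries only, and we have not given a gate-efficient implementation. Our upper and lower bounds differ by a factor of order $d$ when $d$ grows. Finally, we have treated a single request, which consumes two stored states. The optimal tradeoff for a long sequence of requests served from one memory is open.

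## References

[1] J. Ceroni, T. F. Stetina, M. Kieferová, C. Ortiz Marrero, J. M. Arrazola and N. Wiebe, *Generating approximate ground states of molecules using quantum machine learning*, arXiv:2210.05489.

[2] H.-T. Chiang, G. Xu and R. D. Somma, *Improved bounds for eigenpath traversal*, arXiv:1311.7073.

[3] S. Boixo, E. Knill and R. D. Somma, *Fast quantum algorithms for traversing paths of eigenstates*, arXiv:1005.3034.

[4] M. Han and S. Choi, *Bounds on adiabatic path geometry from the width class of the gap profile*, arXiv:2609.39286.

[5] S. Boixo and R. D. Somma, *Necessary condition for the quantum adiabatic approximation*, Phys. Rev. A 81, 032308 (2010).

[6] S. Jeffery, R. D. Somma, F. Witteveen and R. de Wolf, *Optimal ground-state preparation with a guiding state*, arXiv:2609.38091; B. Chen, M. Gao, X. Wang and S. Zhou, *Optimal query complexity for ground-state preparation*, arXiv:2609.35668.

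[7] R. D. Somma and R. de Wolf, *Optimal lower bound for ground-state energy estimation with a guiding state*, arXiv:2608.24493.

[8] K. Wada and N. Yoshioka, *Copy-scarce learning of ground states*, arXiv:2609.38513.

[9] H.-Y. Huang, R. Kueng, G. Torlai, V. V. Albert and J. Preskill, *Provably efficient machine learning for quantum many-body problems*, arXiv:2106.12627.

[10] K.-M. Chung, S. Guo, Q. Liu and L. Qian, *Tight quantum time-space tradeoffs for function inversion*, arXiv:2006.05650.

[11] Q. Liu, *Non-uniformity and quantum advice in the quantum random oracle model*, EUROCRYPT 2023.

[12] M. Hhan, S. Jo and Q. Liu, *An operator-norm approach to security with quantum advice*, arXiv:2609.37467.

[13] M. Zhandry, *How to record quantum queries, and applications to quantum indifferentiability*, CRYPTO 2019.

[14] J. M. Combes and L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Commun. Math. Phys. 34, 251 (1973).

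[15] A. Belovs and D. Yolcu, *One-way ticket to Las Vegas and the quantum adversary*, arXiv:2301.02003.

[16] S. Aaronson and G. Kuperberg, *Quantum versus classical proofs and advice*, Theory of Computing 3, 129 (2007).

[17] C. McDiarmid, *On the method of bounded differences*, in Surveys in Combinatorics (1989), p. 148.
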